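# A Logarithmic Law for the Extended Delivery Time of Large Packets in Slotted Interweave Cognitive Radio with an Average Sensing Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

In slotted interweave cognitive radio, a secondary user (SU) senses the channel of a primary user (PU) before every slot. With fixed sensing periods, the extended delivery time (EDT) of an $H$-bit packet fluctuates on the scale $\sqrt H$. This paper determines how far that can be improved when the SU chooses each slot length from the past and the current sensing result. We assume a two-state Markov PU, perfect sensing, and bounded i.i.d. transmission rates that are revealed after the slot length is chosen. The average number of sensing operations per bit is limited to a fixed value above the feasibility threshold. We prove that the least conditional value-at-risk of the EDT, at any fixed level, is $tH+\frac{\kappa}{2}\ln H+O(1)$, with explicit constants $t$ and $\kappa$. Limiting the variance of the EDT to $V$, for any $V$ between a large constant and $H$, raises the least mean EDT by $\frac{\kappa}{2}\ln(H/V)+O(1)$. If the sensing periods may be changed only a fixed number $k$ of times, the second term of the least conditional value-at-risk becomes $\Theta(H^{1/(k+2)})$.

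## 1. Introduction

Interweave cognitive radio lets an SU use a licensed channel while the PU is silent. A large secondary packet is interrupted many times, so its EDT consists of transmission slots, collision slots and waiting slots. More frequent sensing can shorten the EDT, but every sensing operation costs energy. Protocols should therefore be compared at equal sensing effort.

Usman, Yang and Alouini derived the distribution of the EDT for continuous sensing and for periodic sensing during waiting [2], [3]. Wang and Yang [1] treated fully slotted transmission with adaptive modulation, where the SU senses every $T_s$ seconds and loses the slot if the PU returns. They obtained the probability mass function of the EDT and observed that its mean and its variance both grow with the packet size. These works evaluate given protocols. They do not say how much of the spread is unavoidable.

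Sensing schedules have been optimized for other objectives. Mehanna, Sultan and El Gamal [4] improved throughput by using one period after an idle result and another after a busy result. Afifi, Sultan and Nafie [5] studied adaptive sensing and transmission durations. For a finite payload, [6] minimizes an average energy and delay cost by rate adaptation, and [7] minimizes the mean transfer time by channel selection. We know of no published result that gives the least spread of the EDT over history-dependent slot lengths.

Several of our ideas come from other fields. Our policy follows the re-solving principle of revenue management. There, Jasin [8] reduced a square-root loss to a logarithmic one and also studied infrequent updates, and Wang and Wang [9] showed that the gap to the fluid bound has logarithmic order. Gnedin and Seksenbayev [10] found an exact logarithmic coefficient for an online selection problem. Feedback that freezes counting fluctuations appears in [11], and second-order gains from an average cost constraint appear in [12]. Our converse uses a martingale as a Lagrange multiplier, in the spirit of [13].

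In this paper, we keep the model of [1], namely a Markov PU, perfect sensing and independent rates, and let every slot length be chosen causally before the pilot. The SU may use $nH$ sensing operations on average, where $n$ is fixed and exceeds a threshold $n_{\min}$. This range includes the budget of every periodic scheme. For large $H$, the contributions are as follows.

1. We prove a lower bound that holds for all such policies, and give a policy that meets it up to an additive constant. The least conditional value-at-risk (CVaR) of the EDT at a fixed level is $tH+\frac\kappa2\ln H+O(1)$. Fixed sensing periods, as in [1] and [4], exceed $tH$ by at least order $\sqrt H$.
2. We determine the tradeoff between mean and variance up to an additive constant, for variances between a large constant and $H$. In particular, the variance can be kept bounded as $H$ grows, at a cost of $\frac\kappa2\ln H+O(1)$ in the mean.
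3. For fixed $k$, we show that with at most $k$ changes of the sensing periods the least CVaR is $tH+\Theta(H^{1/(k+2)})$, even if the changes are timed adaptively.

Section 2 describes the model. Section 3 decomposes the transmission into rounds and defines $t$ and $\kappa$. Section 4 presents the logarithmic law, Section 5 treats a limited number of changes, and Section 6 concludes. The longer derivations are in the appendices.

## 2. System and Channel Model

The PU follows a two-state continuous-time Markov chain with mean busy duration $\lambda$, mean idle duration $\mu$ and an arbitrary initial distribution. The SU receives a packet of $H$ bits at time zero and operates in consecutive slots. Each slot starts with one instantaneous, error-free sensing operation. The SU then chooses the length of the slot.

If the result is busy, the SU waits for the whole slot. If it is idle, a pilot determines the rate $R$ through adaptive modulation. As in [1], the rates of different slots are i.i.d. and independent of the PU. We assume that $R\ge0$ is bounded and has mean $\bar R>0$, which includes fixed-rate transmission. A slot of length $u$ that starts idle delivers $Ru$ bits if the PU stays idle throughout. Otherwise it is a collision slot and delivers nothing. Delivered bits are acknowledged and are never sent again.

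Let $\alpha=1/\lambda+1/\mu$ and

$$
p(u)=\frac{\lambda(1-e^{-\alpha u})}{\lambda+\mu},\qquad q(v)=\frac{\mu(1-e^{-\alpha v})}{\lambda+\mu},\qquad w(u)=\bar R\,u\,e^{-u/\mu}. \tag{1}
$$

Here $p(u)$ is the probability of a busy result $u$ seconds after an idle one, and $q(v)$ is the probability of an idle result $v$ seconds after a busy one. The mean payload of a slot that starts idle is $w(u)$. These expressions are exact, so slots need not be short.

A *policy* chooses each slot length in $(0,\infty)$ as a function of $H$, the current sensing result, all earlier observations and an independent random seed. The length is chosen before the pilot of the slot. Without this rule, the i.i.d. rate model would let the SU discard a bad fade at once and draw a new one.

Let $T$ be the EDT, that is, the end of the slot that completes the packet. Let $N$ be the number of slots, which is also the number of sensing operations. We consider policies with $\mathbb E T<\infty$ and $\mathbb EN<\infty$. A policy *meets budget $n$* if $\mathbb EN\le nH$.

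For $0<\epsilon<1$, the CVaR is the mean EDT of the slowest fraction $\epsilon$ of the packets [15]:

$$
\mathrm{CVaR}_\epsilon(T)=\min_d\left\{d+\epsilon^{-1}\mathbb E(T-d)^+\right\}. \tag{2}
$$

Unlike a quantile, it does not allow the SU to save budget by abandoning some packets. The expression in braces equals $\mathbb ET+\mathbb E(d-T)^++(\epsilon^{-1}-1)\mathbb E(T-d)^+$. Hence, at the minimizing $d$,

$$
\mathrm{CVaR}_\epsilon(T)\ge \mathbb ET+\min\{1,\epsilon^{-1}-1\}\,\mathbb E|T-d|. \tag{3}
$$

Units of time and data are fixed throughout. The positive constants $c$ and $C$ may change from line to line. They, and the constants in $O(\cdot)$, depend only on $\lambda$, $\mu$, $n$ and the law of $R$, and on $\epsilon$ and $k$ where these occur.

## 3. Markov Model for Secondary Transmission with Variable Slots

After an initial wait of duration $T_0\ge0$, which uses $N_{\rm in}$ slots, the transmission splits into *rounds* $j=0,\dots,L-1$. A round is one slot that starts idle, together with all waiting slots before the next idle result. A round that delivers data has no waiting slots.

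Round $j$ starts at time $T_j$ with $x_j$ bits remaining. It lasts $U_j$ seconds, uses $N_j$ slots and delivers $W_j$ bits. Thus $x_0=H$ and $T_L=T$, and $X=-x_L\ge0$ is the overshoot of the last slot. Let $\mathcal F_j$ be the history at the start of round $j$, including the seed. Write $\mathbb E_j=\mathbb E[\,\cdot\mid\mathcal F_j]$ and $w_j=\mathbb E_jW_j\le\bar R\mu$.

### 3.1 Fixed Sensing Periods

The *pair* $(u,v)$ is the rule that uses length $u$ after an idle result and length $v$ after a busy result, as in [4]. The scheme of [1] is the pair $(T_s,T_s)$. Under a fixed pair the rounds are i.i.d. The time per bit and the number of sensing operations per bit are

$$
\hat t(u,v)=\frac{u+v\,p(u)/q(v)}{w(u)},\qquad \hat n(u,v)=\frac{1+p(u)/q(v)}{w(u)}. \tag{4}
$$

Given that waiting occurs, the number of waiting slots is geometric with parameter $q(v)$. The variance per bit is therefore

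$$
\hat\sigma^2(u,v)=\frac{\mathrm{Var}(U_j-\hat tW_j)}{w(u)}=\frac1{w(u)}\left[\hat t^{\,2}\,\mathbb E[R^2]u^2e^{-u/\mu}+\frac{v^2p(u)(2-q(v))}{q(v)^2}-u^2\right]>0. \tag{5}
$$

We have $T-\hat tH=T_0+\sum_{j<L}(U_j-\hat tW_j)+\hat tX$ with $X$ bounded. Wald's identities give $\mathbb ET=\hat tH+O(1)$, $\mathbb EN=\hat nH+O(1)$ and $\mathrm{Var}\,T\sim\hat\sigma^2H$, with constants that depend on the pair. By Anscombe's theorem [16, Ch. 1], $T$ is asymptotically normal. Consequently,

$$
\mathrm{CVaR}_\epsilon(T)=\hat tH+\frac{\varphi(Q^{-1}(\epsilon))}{\epsilon}\,\hat\sigma\sqrt H+o(\sqrt H), \tag{6}
$$

where $\varphi$ and $Q$ are the standard normal density and tail function.

Let $n_{\min}=\inf_{u,v}\hat n(u,v)$. Every pair has $\hat n>n_{\min}$, because $\hat n$ is strictly decreasing in $v$. We now charge $\eta$ seconds for each sensing operation. The next result is derived in Appendix A.

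**Proposition 1.** *For each $\eta>0$, the function $f=\hat t+\eta\hat n$ has a unique minimizer $(u_\eta,v_\eta)$, which we call an efficient pair. It depends smoothly on $\eta$. The minimum value $g(\eta)$ satisfies*

$$
g'(\eta)=\hat n(u_\eta,v_\eta),\qquad g''(\eta)=-\left[\frac{(\partial_u\hat n)^2}{\partial_u^2f}+\frac{(\partial_v\hat n)^2}{\partial_v^2f}\right]_{(u_\eta,v_\eta)}<0, \tag{7}
$$

*and $g'$ maps $(0,\infty)$ onto $(n_{\min},\infty)$. The periodic pair $(T_s,T_s)$ is efficient if and only if*

$$
\frac1{T_s}-\frac{\alpha}{e^{\alpha T_s}-1}=\frac1\mu. \tag{8}
$$

*This equation has a solution whenever $\lambda<\mu$.*

From now on, fix $n>n_{\min}$ and let $\eta$ solve $g'(\eta)=n$. Define

$$
t=\hat t(u_\eta,v_\eta),\qquad \sigma^2=\hat\sigma^2(u_\eta,v_\eta),\qquad \chi=-\eta^2g''(\eta),\qquad \kappa=\frac{\sigma^2}{\chi}. \tag{9}
$$

We write $g$ for $g(\eta)=t+\eta n$.

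### 3.2 Arbitrary Policies

For any policy, define

$$
\Delta_j=\mathbb E_j[U_j+\eta N_j-gW_j],\qquad \xi_j=U_j-tW_j,\qquad m_j=\mathbb E_j\xi_j,\qquad Y_j=T_j+tx_j. \tag{10}
$$

The quantity $\Delta_j$ is the excess cost of round $j$, and $Y_j$ is the projected completion time. Note that $Y_{j+1}-Y_j=\xi_j$ and $Y_L=T-tX$. Summing over the rounds gives

$$
\mathbb E[T+\eta N]=gH+g\,\mathbb EX+\mathbb E\sum_{j<L}\Delta_j+\mathbb E[T_0+\eta N_{\rm in}]. \tag{11}
$$

All terms are finite, since $\sum_jW_j\le CT$.

**Lemma 1.** *In every round of every policy, $\Delta_j\ge0$. Moreover, for $|z|\le1/2$,*

$$
\Delta_j+zm_j\ge-\left(\tfrac{\chi}{2}z^2+C|z|^3\right)w_j. \tag{12}
$$

*Proof.* Let $u$ be the length of the first slot, and let $v_1,\dots,v_M$ be the lengths of the waiting slots, with $M\ge0$. Once reached, waiting slot $i$ is the last one with probability $q(v_i)$. Hence $\mathbb E_j\sum_{i\le M}q(v_i)=p(u)$. Put $h=\min_v(\eta+v)/q(v)$. Then

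$$
\Delta_j=\Delta_I(u)+\mathbb E_j\sum_{i\le M}\Delta_B(v_i), \tag{13}
$$

where $\Delta_I(u)=\eta+u+hp(u)-gw(u)$ and $\Delta_B(v)=\eta+v-hq(v)$. Both functions are nonnegative by the definitions of $g$ and $h$. So $\Delta_j\ge0$.

This argument is valid at every price. Apply it at price $\eta/(1+z)$ and multiply by $1+z$ to obtain

$$
\Delta_j+zm_j\ge\left[(1+z)\,g\!\left(\tfrac{\eta}{1+z}\right)-g(\eta)-zt\right]w_j.
$$

At $z=0$ the bracket and its first derivative vanish, and its second derivative is $-\chi$. Taylor's theorem gives (12). ∎

By (11), $\mathbb E[T+\eta N]\ge g(\eta)H$ at every price. Thus every policy that meets budget $n$ has $\mathbb ET\ge tH$. Dividing by $\eta$ and letting $\eta\to\infty$ also shows that no budget below $n_{\min}$ can be met.

## 4. EDT Analysis for Large Packets with Adaptive Slots

### 4.1 Lower Bound

The first theorem gives the cost of concentrating the EDT near any instant $d$. It is derived in Appendices B and C.

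**Theorem 1.** *For every policy, every $H\ge1$ and every real $d$,*

$$
\mathbb E[T+\eta N]\ge gH+\frac\kappa2\ln\frac{H}{1+(\mathbb E|T-d|)^2}-C. \tag{14}
$$

### 4.2 Pacing Policy

The time per bit of an efficient pair is $g(\eta)-\eta g'(\eta)$, and its derivative in $\eta$ is $\chi/\eta>0$. Hence there is $\bar z>0$ such that, for $|z|\le\bar z$, a unique efficient pair $P(z)$ has time per bit $t-z$. This pair is smooth in $z$.

The *pacing policy* has a target time $d$ and a damping parameter $r$. It uses $P(0)$ during the initial wait. At the start of round $j$ it computes

$$
Z_j=\frac{T_j+tx_j-d}{x_j+r} \tag{15}
$$

and uses $P(Z_j)$ for the round. It therefore speeds up when it is behind schedule and saves sensing operations when it is ahead. If $|Z_j|$ ever exceeds $\bar z$, it uses $P(0)$ from that round on. Its performance is derived in Appendix D.

**Theorem 2.** *There are constants $V_0\ge1$ and $H_0$ with the following property. For $H\ge H_0$ and $V_0\le V\le H$, the parameters $d$ and $r$ can be chosen so that the pacing policy meets budget $n$ and*

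$$
\mathrm{Var}\,T\le V,\qquad \mathbb ET\le tH+\frac\kappa2\ln\frac HV+C.
$$

*Its expected number of collision slots differs from that of the fixed pair $P(0)$ by $O(\ln H)$.*

### 4.3 Optimal Performance

**Theorem 3.** *Fix $n>n_{\min}$ and $0<\epsilon<1$, and take infima over the policies that meet budget $n$. As $H\to\infty$,*

$$
\inf\mathrm{CVaR}_\epsilon(T)=tH+\frac\kappa2\ln H+O(1). \tag{16}
$$

*Moreover, uniformly over $V_0\le V\le H$,*

$$
\inf\{\mathbb ET:\ \mathrm{Var}\,T\le V\}=tH+\frac\kappa2\ln\frac HV+O(1). \tag{17}
$$

*Proof.* Put $J=\mathbb E|T-d|$. Under the budget, (14) gives

$$
\mathbb ET\ge tH+\tfrac\kappa2\ln H-\tfrac\kappa2\ln(1+J^2)-C.
$$

For the lower bound in (17), take $d=\mathbb ET$, so that $J^2\le V$. For the lower bound in (16), take $d$ as in (3) and note that $cJ-\frac\kappa2\ln(1+J^2)$ is bounded below.

The upper bound in (17) is Theorem 2. For the upper bound in (16), use Theorem 2 with $V=V_0$. By (2), $\mathrm{CVaR}_\epsilon(T)\le\mathbb ET+\sqrt{V_0}/\epsilon$. ∎

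The coefficient of $\ln H$ does not depend on $\epsilon$. It has the following interpretation, which the proofs do not use. The projected completion time resembles a Brownian motion with variance $\sigma^2$ per bit, and a drift $z$ costs $z^2/(2\chi)$ per bit. This cost is $\kappa$ times a relative entropy [14]. Narrowing a Gaussian law from variance $\sigma^2H$ to variance $V$ requires relative entropy $\frac12\ln(H/V)+O(1)$.

As a numerical example, take $\lambda=10$ ms, $\mu=12$ ms and a fixed rate, and measure $H$ in milliseconds of airtime. Equation (8) gives $T_s\approx2.99$ ms. At this period, no policy with the same budget improves the mean EDT of the scheme of [1] by more than a constant. Equations (4)–(9) give $t\approx2.35$, $\sigma^2\approx37.3$ ms and $\kappa\approx148$ ms. For the slowest one percent of the packets, periodic sensing adds about $16.3\sqrt H$ ms to $tH$ on average. The least possible addition is about $74\ln H$ ms, plus a bounded term that we do not evaluate.

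## 5. EDT Analysis with a Limited Number of Changes

The pacing policy changes the sensing periods in every round, and each change must be agreed with the receiver. We say that a policy *makes at most $k$ changes* if it always follows some pair and replaces that pair at most $k$ times on every sample path. The pairs are arbitrary. Both the pairs and the slots at which they are replaced may depend on $H$, the seed and the history. The next result is derived in Appendix E.

**Theorem 4.** *Fix $n>n_{\min}$, $0<\epsilon<1$ and an integer $k\ge0$. Over the policies that meet budget $n$ and make at most $k$ changes,*

$$
\inf\mathrm{CVaR}_\epsilon(T)=tH+\Theta\!\left(H^{1/(k+2)}\right)\qquad\text{as }H\to\infty. \tag{18}
$$

The case $k=0$ shows that no choice of fixed periods removes the square-root term, even if the periods are tuned to $H$. A single change, made when $H^{2/3}$ bits remain, reduces that term to order $H^{1/3}$. No fixed number of changes attains (16).

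## 6. Conclusion

We studied large-packet slotted transmission with a Markov PU, perfect sensing, i.i.d. rates and slot lengths chosen before the pilot. Under an average sensing budget, the square-root term in the CVaR of the EDT can be reduced to $\frac\kappa2\ln H+O(1)$ and no further. We also found the cost of a variance limit and the order of the gain from $k$ changes of the sensing periods. The constructions use the freedom to spend more sensing operations on some packets than on others. Hard per-packet budgets, sensing errors and correlated fading are not covered.

## Appendix A. Derivation of the Efficient Pairs

Write $f(u,v)=[\eta+u+p(u)(\eta+v)/q(v)]/w(u)$. The derivative of $(\eta+v)/q(v)$ is a positive function times $e^{\alpha v}-1-\alpha(\eta+v)$. This factor increases from $-\alpha\eta$ to infinity and has a positive derivative for $v>0$. Its zero $v_\eta$ is therefore the unique minimizer, and the second derivative there is positive. The minimum is $h=1/q'(v_\eta)=\lambda e^{\alpha v_\eta}$. Next,

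$$
\bar Rf(u,v_\eta)=\frac{\eta e^{u/\mu}}{u}+e^{u/\mu}+\frac h\mu\int_0^1e^{(1/\mu-\alpha y)u}\,dy.
$$

All three terms are convex in $u$, and the middle one has a positive second derivative. The sum tends to infinity at both ends of $(0,\infty)$. So $u_\eta$ is unique, and the Hessian of $f$ at the minimizer is diagonal with positive entries. The implicit function theorem gives smoothness and (7). The inequality in (7) is strict because $\partial_v\hat n<0$.

As $\eta\to\infty$, we have $n_{\min}<g'(\eta)\le g(\eta)/\eta\to n_{\min}$. As $\eta\to0$, we have $v_\eta\to0$. Since $\inf_up(u)/w(u)>0$, it follows that $g'(\eta)\to\infty$.

Finally, $v_\eta=T_s$ exactly when $\eta+T_s=(e^{\alpha T_s}-1)/\alpha$. For this $\eta$, the function $\eta+u+hp(u)$ has value $\lambda(e^{\alpha T_s}-1)$ and derivative $\lambda\alpha$ at $u=T_s$. The condition $u_\eta=T_s$ says that its logarithmic derivative equals that of $w$, which is (8). The left side of (8) tends to $\alpha/2$ at zero and to $0$ at infinity. A solution thus exists when $\alpha/2>1/\mu$, that is, when $\lambda<\mu$. ∎

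## Appendix B. Derivation of Two Estimates for Rounds

The first lemma shows that a round with small excess cost contains nearly the same randomness as a round of $P(0)$, however its waiting slots are scheduled.

**Lemma 2.** *There is $\delta>0$ such that the following holds in every round with $\Delta_j\le\delta$. First, $W_j\le C$ and $w_j\ge c$. Second, for every $\mathcal F_j$-measurable $s\ge1$ there is an $\mathcal F_{j+1}$-measurable $\zeta$ with $\mathbb E_j\zeta=0$, $|\zeta|\le C\sqrt s$, $\mathbb E_j\zeta^6\le C$ and*

$$
\mathbb E_j\zeta^2\le\sigma^2w_j+C\sqrt{\Delta_j},\qquad \mathbb E_j[\zeta\xi_j]\ge\sigma^2w_j-C\sqrt{\Delta_j}-Cs^{-1/2}. \tag{19}
$$

*Proof.* We use the notation of (13). By Appendix A, each of $\Delta_I$ and $\Delta_B$ has a single zero, with a positive second derivative there. Each tends to $\eta$ at zero and to infinity at infinity. Hence

$$
\Delta_I(u)\ge c\min\{1,(u-u_\eta)^2\},\qquad \Delta_B(v)\ge c\min\{1,(v-v_\eta)^2\}. \tag{20}
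$$

For small $\delta$, this gives $|u-u_\eta|\le C\sqrt{\Delta_j}$ and the first claim.

Put $\tau=v_\eta/q(v_\eta)$. The function $v/q(v)$ is increasing, and it is Lipschitz on $(0,v_\eta]$. The function $q$ is bounded and Lipschitz. So (20) gives, for all $v>0$,

$$
|q(v)-q(v_\eta)|\le C\sqrt{\Delta_B(v)},\qquad v-\tau q(v)\ge-C\sqrt{q(v)\Delta_B(v)}. \tag{21}
$$

Let $q_i=q(v_i)$ and $\Lambda=\sum_{i\le M}q_i$. Given the history at the start of the wait, the schedule $v_1,v_2,\dots$ is deterministic. The event $\Lambda>y+1$ requires busy results after an initial run of waiting slots whose $q_i$ sum to more than $y$. Its probability is at most $e^{-y}$, so every moment of $\Lambda$ is bounded.

Now $\Lambda^2=2\sum_{i\le M}q_i\sum_{l=i}^Mq_l-\sum_{i\le M}q_i^2$. Given that waiting slot $i$ is reached, the inner sum has mean one. Using (13), (21) and the Cauchy–Schwarz inequality,

$$
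\mathbb E_j\Lambda^2=2p(u)-\mathbb E_j\sum_{i\le M}q_i^2=p(u)\big(2-q(v_\eta)\big)+O(\sqrt{\Delta_j}).
$$

Define $\zeta^0=\tau\Lambda-tW_j+tw(u)-\tau p(u)$. It has mean zero and bounded moments, and $\zeta^0\ge-C$. By (4), $tw(u_\eta)-\tau p(u_\eta)=u_\eta$. Since $\Lambda W_j=0$, comparison with (5) gives

$$
\mathbb E_j(\zeta^0)^2=\tau^2\mathbb E_j\Lambda^2+t^2\mathbb E_jW_j^2-\big(tw(u)-\tau p(u)\big)^2=\sigma^2w_j+O(\sqrt{\Delta_j}).
$$

Decrease $\delta$ so that $tw(u)-\tau p(u)>0$. Then $\zeta^0>0$ whenever $M\ge1$.

Let $\zeta=\min\{\zeta^0,\sqrt s\}-\mathbb E_j\min\{\zeta^0,\sqrt s\}$. Truncation does not increase variance, so only the last inequality in (19) remains to be proved. We have

$$
\xi_j=\zeta^0+\big[u+\tau p(u)-tw(u)\big]+\sum_{i\le M}(v_i-\tau q_i).
$$

The bracket is $\mathcal F_j$-measurable and contributes nothing to $\mathbb E_j[\zeta\xi_j]$. The first term contributes at least $\mathbb E_j(\zeta^0)^2-s^{-1/2}\mathbb E_j|\zeta^0|^3$. On $\{M\ge1\}$ we have $0\le\zeta\le C(1+\Lambda)$, because the subtracted mean is nonpositive. By (21) and two applications of Cauchy–Schwarz, the last term contributes at least

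$$
-C\,\mathbb E_j\Big[(1+\Lambda)\sqrt\Lambda\,\Big(\sum_{i\le M}\Delta_B(v_i)\Big)^{1/2}\Big]\ge-C\sqrt{\Delta_j}.\qquad∎
$$

The second lemma controls the error terms in both the converse and the construction. For a parameter $r$ and an adapted sequence $Z_j$, put

$$
s_j=\max\{x_j+r,\ r/2\},\qquad D_j=Z_{j+1}-Z_j,\qquad e_j=s_j^{-3/2}\big(1+s_j^3Z_j^6\big).
$$

We will use repeatedly that $|Z_j|^is_j^{(i-3)/2}\le e_j$ for $0\le i\le6$.

**Lemma 3.** *Let $\mathcal A$ be a set of rounds with $\{j\in\mathcal A\}\in\mathcal F_j$. Suppose that $\mathbb E[s_0^3Z_0^6]\le1$, that $D_j=0$ for $j\notin\mathcal A$, and that for $j\in\mathcal A$*

$$
W_j\le C,\qquad w_j\ge c,\qquad |\mathbb E_jD_j|\le Cs_j^{-2},\qquad \mathbb E_jD_j^6\le Cs_j^{-6}.
$$

*Let $r$ exceed a sufficiently large constant. Then, for $j\in\mathcal A$,*

$$
\mathbb E_j[s_{j+1}Z_{j+1}^2]-s_jZ_j^2\le-w_jZ_j^2+s_j\mathbb E_jD_j^2+Ce_j. \tag{22}
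$$

*Moreover, for every stopping time $\nu\le L$,*

$$
\mathbb E\sum_{j\in\mathcal A}s_j^{-2}\le\frac Cr,\qquad \mathbb E\sum_{j\in\mathcal A}e_j\le\frac C{\sqrt r},\qquad \mathbb E[s_\nu^{5/2}Z_\nu^6]\le\frac C{\sqrt r}. \tag{23}
$$

*Proof.* Let $j\in\mathcal A$ and write $s,z,D,W$ for $s_j,Z_j,D_j,W_j$. For large $r$ we have $s_{j+1}=s-W$, so

$$
s_{j+1}Z_{j+1}^2-sz^2=-Wz^2+2z(s-W)D+(s-W)D^2.
$$

Since $|\mathbb E_j[(s-W)D]|\le C/s$, this gives (22). Since $w_j\ge c$, for $a\in\{3/2,2\}$ we have

$$
\mathbb E\sum_{j\in\mathcal A}s_j^{-a}\le C\,\mathbb E\sum_{j\in\mathcal A}W_js_j^{-a}\le C\int_{r/2}^\infty y^{-a}dy\le Cr^{1-a}.
$$

Next, $s^{3/2}W\le s^{5/2}-s_{j+1}^{5/2}\le\frac52s^{3/2}W$. In particular, $|\mathbb E_j[s_{j+1}^{5/2}D]|\le C\sqrt s$. Also $(z+D)^6-z^6\le6z^5D+C(z^4D^2+D^6)$. With $y=\sqrt s\,|z|$, it follows that

$$
\mathbb E_j[s_{j+1}^{5/2}Z_{j+1}^6]-s^{5/2}z^6\le s^{-3/2}\big[-cy^6+C(y^5+y^4+1)\big]\le-\tfrac c2e_j+Cs^{-3/2}.
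$$

Outside $\mathcal A$, the quantity $s_j^{5/2}Z_j^6$ does not increase. Its initial mean is at most $r^{-1/2}$. Sum up to $\min\{\nu,l\}$ and let $l\to\infty$, using Fatou's lemma. This gives the third bound in (23), and the choice $\nu=L$ gives the second. ∎

## Appendix C. Derivation of the Lower Bound

Fix a policy and $r\ge r_0$, where $r_0\ge4$ is a large constant. Call round $j$ *regular* if $\Delta_j\le\delta$.

We construct a martingale with $Z_0=0$. Call round $j$ *active* if it is regular and $|Z_j|\le r^{-1/2}$. In an active round, set $D_j=\zeta/s_j$, with $\zeta$ from Lemma 2 for $s=s_j$. In every other round, and for $j\ge L$, set $D_j=0$. Since $s_j>r$ for $j<L$, we have $|Z_j|\le Cr^{-1/2}$. We take $r_0$ so large that this is at most $\chi/4$. Lemma 3 applies with $\mathcal A$ the set of regular rounds.

The martingale is bounded and $\mathbb E\sum_{j<L}|\xi_j|<\infty$. Therefore

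$$
\mathbb E[Z_L(Y_L-d)]=\mathbb E\sum_{j<L}Z_{j+1}\xi_j.
$$

On the other hand, $Z_L(Y_L-d)/\chi\le Cr^{-1/2}|T-d|+gX$, because $t\le g$. Combining these facts with (11) gives

$$
\mathbb E[T+\eta N]-gH+\frac{C\,\mathbb E|T-d|}{\sqrt r}\ge\mathbb E\sum_{j<L}A_j,\qquad A_j=\Delta_j+\frac{Z_jm_j+\mathbb E_j[D_j\xi_j]}{\chi}. \tag{24}
$$

Define

$$
\Psi_j=\frac\kappa2\ln s_j-\frac{s_jZ_j^2}{2\chi},\qquad \Gamma_j=A_j+\mathbb E_j\Psi_{j+1}-\Psi_j.
$$

We bound $\Gamma_j$ from below in three cases, writing $s=s_j$ and $z=Z_j$.

*Active rounds.* We have $\mathbb E_j\ln s_{j+1}-\ln s\ge-w_j/s-C/s^2$. By (19), (22) and $\kappa=\sigma^2/\chi$,

$$
\mathbb E_j\Psi_{j+1}-\Psi_j\ge\frac{w_jz^2}{2\chi}-\frac{\kappa w_j}{s}-\frac{C\sqrt{\Delta_j}}{s}-Ce_j,\qquad \frac{\mathbb E_j[D_j\xi_j]}{\chi}\ge\frac{\kappa w_j}{s}-\frac{C\sqrt{\Delta_j}}s-Ce_j.
$$

The terms $\kappa w_j/s$ cancel. Since $C\sqrt{\Delta_j}/s\le s^{-1/2}\Delta_j+C^2s^{-3/2}$, we obtain

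$$
\Gamma_j\ge(1-s^{-1/2})\Delta_j+\frac{zm_j}{\chi}+\frac{w_jz^2}{2\chi}-Ce_j.
$$

Apply (12) at $z/[\chi(1-s^{-1/2})]$, which has absolute value at most $1/2$. The result is

$$
\Gamma_j\ge-C\big(z^2s^{-1/2}+|z|^3+e_j\big)\ge-Ce_j.
$$

*Regular rounds that are not active.* Here $D_j=0$, and (12) at $z/\chi$ gives $\Gamma_j\ge-C|z|^3-C/s$. Because $|z|>r^{-1/2}$ and $s>r$, we have $1/s\le r^3z^6/s\le\sqrt r\,e_j$. Hence $\Gamma_j\ge-C\sqrt r\,e_j$.

*Rounds that are not regular.* Again $D_j=0$. By (12) at $2z/\chi$, we have $\Delta_j/2+zm_j/\chi\ge-C/r$. The quantity $s_jZ_j^2$ does not increase, and $\ln s_j-\ln s_{j+1}\le2W_j/r$. Hence $\Gamma_j\ge\delta/2-C/r\ge0$ for large $r_0$.

We now sum over the rounds. For fixed $H$ and $r$, the sequence $\Psi_j$ is bounded and $\sum_{j<L}|A_j|$ is integrable, so the sum may be taken up to $L$. By (23), the errors total at most $C\sqrt r\,\mathbb E\sum_{j\in\mathcal A}e_j\le C$. Since $s_L\le r$,

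$$
\mathbb E\sum_{j<L}A_j\ge\Psi_0-\mathbb E\Psi_L-C\ge\frac\kappa2\ln\frac{H+r}{r}-C.
$$

Substituting this into (24) with $r=r_0[1+(\mathbb E|T-d|)^2]$ proves Theorem 1. ∎

## Appendix D. Derivation of the Performance of the Pacing Policy

Consider a round that uses $P(z)$ with $|z|\le\bar z$. Uniformly in $z$, we have $W_j\le C$ and $w_j\ge c$, and every moment of $U_j$ and $N_j$ is bounded. Moreover,

$$
\mathbb E_j[\xi_j+zW_j]=0,\qquad \mathbb E_j(\xi_j+zW_j)^2=\sigma^2w_j+O(|z|),\qquad \Delta_j=\frac{w_jz^2}{2\chi}+O(|z|^3). \tag{25}
$$

The first two relations follow from (4), (5) and smoothness. For the third, let $\eta_z$ be the price of $P(z)$. Then $\Delta_j/w_j=t-z+\eta g'(\eta_z)-g$, which vanishes at $z=0$. Its derivative in $z$ is $\eta/\eta_z-1$, which also vanishes at $z=0$. Its second derivative there is $1/\chi$.

Let $r_0\le r\le H$ and $d=tH+b$ with $0\le b\le\sqrt H/2$. The constants below do not depend on $r$ or $b$. Let $\nu$ be the first $j$ with $j=L$ or $|Z_j|>\bar z$, and hold $Z_j$ constant after $\nu$. For $j<\nu$, (15) gives

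$$
D_j=\frac{\xi_j+Z_jW_j}{s_j-W_j}.
$$

Also $Z_0=(T_0-b)/(H+r)$, so $\mathbb E[s_0^3Z_0^6]\le1$ for large $H$. By (25), Lemma 3 applies with $\mathcal A=\{j:j<\nu\}$, and $s_j\mathbb E_jD_j^2\le\sigma^2w_j/s_j+Ce_j$.

*Cost.* Sum (22), and use (23) and $W_j/s_j\le\ln s_j-\ln s_{j+1}$. This gives

$$
\mathbb E\sum_{j<\nu}w_jZ_j^2\le\sigma^2\ln(1+H/r)+C. \tag{26}
$$

Rounds $j\ge\nu$ have $\Delta_j=0$, and $X\le C$. Since $|Z_j|^3\le e_j$, equations (11), (23) and (25) yield

$$
\mathbb E[T+\eta N]\le gH+\tfrac\kappa2\ln(1+H/r)+C. \tag{27}
$$

*Variance.* We have $T-d=s_\nu Z_\nu+(Y_L-Y_\nu)+tX$. By Wald's identities, given $\mathcal F_\nu$, the term $Y_L-Y_\nu$ has mean zero and second moment at most $Cs_\nu$. On $\{\nu<L\}$ we have $|Z_\nu|>\bar z$, so (23) gives

$$
\mathbb E\big[(s_\nu^2Z_\nu^2+s_\nu)\mathbf 1\{\nu<L\}\big]\le C\,\mathbb E[s_\nu^{5/2}Z_\nu^6]\le C. \tag{28}
$$

On $\{\nu=L\}$ we have $s_\nu\le r$. Since always $s_\nu\ge r/2$, (23) gives $\mathbb EZ_\nu^6\le Cr^{-3}$, and hence $\mathbb EZ_\nu^2\le C/r$. Altogether, $\mathrm{Var}\,T\le\mathbb E(T-d)^2\le C_1r$ for a constant $C_1\ge1$.

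*Mean.* The same decomposition gives $\mathbb ET-d=r\,\mathbb EZ_\nu+\mathbb E[x_\nu Z_\nu]+O(1)$. The middle term is $O(1)$, by (28) and $|x_L|\le C$. By the first bound in (23), $\mathbb EZ_\nu=\mathbb EZ_0+O(1/r)$. Therefore

$$
\mathbb ET=tH+\frac{H}{H+r}\,b+O(1). \tag{29}
$$

*Choice of parameters.* Put $V_0=C_1r_0$, $r=V/C_1$ and

$$
b=(1+r/H)\left[\tfrac\kappa2\ln(1+H/r)+K\right].
$$

For any constant $K\ge0$, we have $b\le\sqrt H/2$ once $H$ is large. Subtracting (29) from (27) gives $\eta\,\mathbb EN\le\eta nH+C-K$, with $C$ independent of $K$. The choice $K=C$ meets the budget. We then have $\mathrm{Var}\,T\le V$, and (29) is the required bound on the mean.

*Collisions.* A round that uses $P(z)=(u,v)$ has collision probability $w_j\psi(z)$, where $\psi(z)=(e^{u/\mu}-1)/(\bar Ru)$ is smooth. By (25) and (29),

$$
\mathbb E\sum_{j<\nu}w_jZ_j=-\mathbb E[Y_L-Y_0]=O(\ln H).
$$

Expanding $\psi$ to first order and bounding the remainder by (26), we get $\psi(0)H+O(\ln H)$ expected collisions. The fixed pair $P(0)$ has $\psi(0)H+O(1)$. This proves Theorem 2. ∎

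## Appendix E. Derivation of the Bounds for a Limited Number of Changes

Let $H$ be large. Put $\rho=H^{1/(k+2)}$ and, for $0\le i\le k+1$,

$$
\ell_i=H\rho^{-i},\qquad \nu_i=\min\{j:x_j\le\ell_i\}.
$$

Thus $\ell_k=\rho^2$ and $\ell_{k+1}=\rho$. We use two classical inequalities.

- *Stopped random walks* [16, Sec. 1.5]. Let $S_m$ be a random walk with i.i.d. centered steps, let $\nu$ be a stopping time, and let $a\ge2$. Then $\mathbb E|S_\nu|^a\le C_a\,\mathbb E|S_1|^a\,\mathbb E\nu^{a/2}$.
- *Kolmogorov–Rogozin* [17, Ch. III]. Suppose that each of $m$ independent variables gives mass at most $1-c_1$ to every interval of length $c_0$. Then their sum gives mass at most $C(1+y)/\sqrt m$ to every interval of length $y$, where $C$ depends only on $c_0,c_1>0$.

### E.1 Upper Bound

Set $d=tH+K\rho$, where the constant $K$ is chosen below. There are $k+1$ stages. Stage $0$ starts at time zero, stage $i$ starts at round $\nu_i$ for $1\le i\le k$, and stage $k$ ends when the packet is complete.

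Let $\bar x_i$ be the number of remaining bits at the start of stage $i$, and let $y_i$ be the projected completion time minus $d$. Thus $\bar x_0=H$ and $y_0=-K\rho$. Put $\bar x_{k+1}=x_L$ and $y_{k+1}=Y_L-d$. Stage $i$ uses $P(z_i)$, where $z_i=y_i/\bar x_i$ if $|y_i|\le\bar z\bar x_i$, and $z_i=0$ otherwise.

For $i\le k$ we have $\ell_i-C\le\bar x_i\le\ell_i$, $|\bar x_{i+1}|\le2\bar x_i/\rho$ and

$$
y_{i+1}=y_i-z_i(\bar x_i-\bar x_{i+1})+B_i.
$$

Here $B_i$ is the sum of $\xi_j+z_iW_j$ over the stage, plus $T_0$ when $i=0$. Each round delivers at least $c$ bits with probability at least $c$, so the number of rounds in the stage is $O(\ell_i)$ in every $L^a$ norm. By (25) and the inequality for stopped walks, $\|B_i\|_a\le C_a\sqrt{\ell_i}$.

We claim that $\|y_i\|_a\le C_a\sqrt{\rho\ell_i}$ for all $a\ge2$ and $i\le k+1$, with $C_a$ independent of $K$. For $i=0$ this holds once $K^2\rho\le H$. Suppose that it holds for some $i\le k$. Then

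$$
\Pr[|y_i|>\bar z\bar x_i]\le C_a(\rho/\ell_i)^{a/2}\le C_a\rho^{-a/2}\quad\text{for every }a\ge2.
$$

By Cauchy–Schwarz, $y_i$ restricted to this event is bounded in every $L^a$ norm. Off this event, $y_{i+1}=y_i\bar x_{i+1}/\bar x_i+B_i$. So $\|y_{i+1}\|_a\le C_a\sqrt{\ell_i}=C_a\sqrt{\rho\ell_{i+1}}$, which proves the claim.

It follows that $\|T-d\|_2\le C\rho$. By (25),

$$
\mathbb E\sum_{j<L}\Delta_j\le C\sum_{i\le k}\ell_i\,\mathbb Ez_i^2\le C\rho.
$$

Equation (11) now gives $\eta\,\mathbb EN\le\eta nH+(C-K)\rho$, so $K=C$ meets the budget. By (2), $\mathrm{CVaR}_\epsilon(T)\le tH+O(\rho)$.

### E.2 Lower Bound

Take a policy that meets budget $n$ and makes at most $k$ changes, and let $d$ be the minimizer in (2). By (3) and (11),

$$
\mathcal E:=\mathbb E\sum_{j<L}\Delta_j+\mathbb EX+\mathbb E|T-d|\le C\,[\mathrm{CVaR}_\epsilon(T)-tH].
$$

We must show that $\mathcal E\ge c\rho$, and may assume that $\mathcal E\le\rho$.

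*A window without a change.* For $0\le i\le k$, window $i$ consists of the rounds $\nu_i\le j<\nu_{i+1}$. Call a length *typical* if it lies in $[u_\eta/2,2u_\eta]$. By (13) and (20), a round whose first slot is not typical has $\Delta_j\ge c$, and hence $w_j\le C\Delta_j$. Such rounds deliver at most $C\rho$ bits in expectation. With probability at least $1-C/\rho$, they deliver at most $\rho^2/4$ bits in total.

On that event no round delivers more than $\rho^2/4$ bits. Hence $x_{\nu_i}\ge3\ell_i/4$, and window $i$ delivers at least $\ell_i/2>\rho^2/4$ bits. There are $k+1$ windows, so one of them uses a single pair $(u,v)$ throughout, and this $u$ must be typical. Thus, for some deterministic $i\le k$, the following event $F$ has probability at least $1/(2k+2)$:

- $x_{\nu_i}\ge3\ell_i/4$;
- the pair $(u,v)$ used in the first slot of window $i$ has a typical $u$;
- this pair is kept throughout the window.

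*Spread created in this window.* Condition on $\mathcal F_{\nu_i}$, assuming the first two properties. Let $Y'$ be the value that $Y_{\nu_{i+1}}$ would take if the pair were kept, with the same PU path and the same sequence of rates. Then $Y'=Y_{\nu_{i+1}}$ on $F$.

This auxiliary run has at least $c\ell_i$ rounds, and each round contains a wait with probability $p(u)\ge c$. By Chebyshev's inequality, the run has at least $c'\ell_i$ waits, except with probability $C/\ell_i$. Condition further on the payloads of its rounds and on which rounds contain a wait. Then $Y'$ is a constant plus a sum of independent waiting times. Each of them is $v$ times a geometric variable with parameter $q(v)$.

Since $q(v)\le v/\lambda$, such a waiting time gives an interval of length $c_0$ mass at most

$$
\left(1+\frac{c_0}v\right)q(v)\le\frac{\mu}{\lambda+\mu}+\frac{c_0}{\lambda}.
$$

For small $c_0$ this is below one, uniformly in $v$. The Kolmogorov–Rogozin inequality gives

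$$
\Pr\big[F,\ |Y'-d|\le\beta\sqrt{\ell_i}\big]\le C\beta+C/\rho.
$$

Choosing a small constant $\beta$, we conclude that

$$
\mathbb E|Y_{\nu_{i+1}}-d|\ge c\sqrt{\ell_i}. \tag{30}
$$

*Cost of removing the spread.* Let $0<\theta\le1/2$ and $z=\theta\,\mathrm{sgn}(Y_{\nu_{i+1}}-d)$. Sum (12) over $\nu_{i+1}\le j<L$. These rounds deliver at most $\ell_{i+1}+X$ bits, and $\mathbb EX\le\rho\le\ell_{i+1}$. Therefore

$$
\mathbb E\sum_{j<L}\Delta_j+\mathbb E[z(Y_L-d)]\ge\theta\,\mathbb E|Y_{\nu_{i+1}}-d|-C\theta^2\ell_{i+1}.
$$

The left side is at most $C\mathcal E$. Take $\theta=\theta_0\rho/\sqrt{\ell_i}$, which is at most $\theta_0$. By (30), the right side is at least $(c\theta_0-C\theta_0^2)\rho$. A small constant $\theta_0$ gives $\mathcal E\ge c\rho$, and Theorem 4 follows. ∎
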